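# Compactness of Higher-Order Matching and Learnability of λ-Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every system of higher-order matching equations (simple types, βη-conversion, closed right-hand sides) in finitely many unknowns is equivalent to a finite subsystem. The proof describes the closed terms of any given type by finitely many attributes, as in Pawlak's information systems. We use this to extend Buszkowski's approximate learning to λ-grammars, i.e. inside-out higher-order grammars whose rules may copy and erase. Suppose that the set of constants is finite, and that the number of rules, their ranks and the types of nonterminals are bounded. Then these grammars are learnable from the generated strings or trees alone. One can also compute sound lower and upper approximations of the unknown language, and the lower ones are eventually exact. For classes admitting at least three rules and unary strings, we determine exactly which bounds are needed.

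## 1. Introduction

In Gold's model [9] a learner reads an enumeration of an unknown language and must eventually settle on a correct grammar. The classical positive results bound the number of rules of a grammar and leave their size free. Shinohara [20] obtained such results for context-sensitive grammars and length-bounded elementary formal systems. Kanazawa [11] obtained them for $k$-valued categorial grammars, using the unification procedure of Buszkowski and Penn [6].

Buszkowski [5] asked what the learner knows before the limit is reached. His answer uses rough sets [18]. The intersection of all languages compatible with a sample is a lower approximation of the unknown language, and their union is an upper approximation. For $k$-valued categorial grammars, and some related classes, he showed that both are computable and that the lower approximation is eventually exact.

All these results depend on the fact that an example has only finitely many most general explanations. This fails when rules contain typed λ-terms, as they do in logical semantics, in (nonlinear) abstract categorial grammars [8] and in the IO hierarchy [14]. To explain an example one must then solve a higher-order matching equation. Already $X(\lambda x.x)e=e$ is solved by all Church numerals, and the next example may distinguish any two of them. An arbitrarily large part of a rule can thus be used without leaving a trace in the data.

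We show that the theory extends to this setting, at every order and with no restriction on copying or erasing. The main results are the following.

(I) *Compactness.* Every system of matching equations in finitely many simply typed unknowns is equivalent to a finite subsystem (Theorem 5.2). This is a higher-order counterpart of Ehrenfeucht's conjecture on word equations, proved by Albert and Lawrence [1] and Guba [10]. It follows from a uniform statement (Theorem 5.1). There is a number $d$, depending only on the types of the unknowns, such that any set of left-hand sides has at most $d$ members whose values determine the values of all the others up to finitely many possibilities.

(II) *Approximate learning.* The λ-grammars with at most $k$ rules, at most $r$ nonterminals on the right of a rule, and types of nonterminals in a finite set $\mathcal T$ have finite elasticity. From a sample one can compute a decidable subset and a decidable superset of the unknown language, and the subset eventually equals the language (Theorem 5.3). The learner sees no derivations, and one example may have infinitely many.

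(III) *Classification.* Let $3\le k\le\infty$ and $1\le r\le\infty$, and let $\mathcal T$ be any set of types containing the base type $o$. Assume that the set of constants is finite and can express unary strings. Then the above class is learnable if and only if $k$ and $\mathcal T$ are finite, and either $r$ is finite or $\mathcal T=\{o\}$ (Theorem 5.4).

We also show that (I) fails if unknowns may occur on both sides, and that the finite subsystem cannot in general be computed.

Learning algorithms for some nonlinear grammars were given by Yoshinaka [23] and Clark et al. [7], under distributional assumptions which we do not make. Statman's theorem [21] recognizes the solutions of one matching equation in a finite model. That model grows with the right-hand side, so it does not give (I).

Technically, the closest work is due to Parys [16, 17]. He represents a term by finite data and a bounded tuple of numbers, which count constants and duplications and estimate the size of normal forms. Our weight is modelled on his count, but we replace the numbers by terms and the estimates by equalities. Specializing terms so as to remove unused arguments and trivial combinators is also an earlier idea; see Kobayashi, Inaba and Tsukada [13] for grammars of order 2.

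Section 2 introduces terms and grammars. Section 3 recalls learnability and isolates a finiteness condition. Section 4 establishes this condition for λ-terms. The main results are proved in section 5.

## 2. Terms and grammars

*Types* are built from one base type $o$ by means of $\to$. We fix a countable set $C$ of constants of arbitrary types. Whenever learning algorithms are discussed, $C$ is finite. *Terms* are simply typed λ-terms over $C$, taken up to renaming of bound variables. We write $s\equiv t$ for identity and $s=t$ for βη-convertibility. Normalization, confluence and the subformula property are used freely [2].

Every term has a unique *long normal form* $\lambda y_1\ldots y_p.\,h\,u_1\ldots u_n$. Here $h$ is a constant or a variable, $h\,u_1\ldots u_n$ has type $o$, and the $u_i$ are long normal forms. By $E$ we denote the set of closed terms of type $o$, identified with their long normal forms. Thus $E$ contains trees, and also formulas with bound variables if $C$ contains quantifiers. A string $a_1\ldots a_n$ is represented as $a_1(\ldots(a_ne)\ldots)$, where $a_i:o\to o$ and $e:o$ are constants.

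Let $X_1,\ldots,X_m$ be typed variables, called *unknowns*. A *lexicon* $\theta$ assigns to each unknown a closed term of its type. A *matching equation* has the form $M=u$, where $u$ is closed and all free variables of $M$ are unknowns. The lexicon $\theta$ *solves* it if $M\theta=u$. Two systems of equations are *equivalent* if they have the same solutions.

A *schema* is a term of type $o$ whose free variables are unknowns. A *frame* is an arbitrary set $\mathcal M$ of schemata in $X_1,\ldots,X_m$. We put
$$L(\mathcal M,\theta)=\{M\theta: M\in\mathcal M\}\subseteq E .$$

A *λ-grammar* $G$ has finitely many nonterminals $B$, each with a type $\tau(B)$, an initial nonterminal $S$ of type $o$, and finitely many rules
$$B\mapsto t\,(B_1,\ldots,B_p),$$
where $t$ is a closed term of type $\tau(B_1)\to\cdots\to\tau(B_p)\to\tau(B)$. The number $p\ge0$ is the *rank* of the rule. The sets $L(B)$ are the least sets such that, for each rule, $t\,u_1\ldots u_p\in L(B)$ whenever $u_i\in L(B_i)$ for all $i$. The *language* of $G$ is $L(G)=L(S)$. For instance, the rules
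$$B\mapsto a,\qquad B\mapsto(\lambda yx.\,y(yx))(B),\qquad S\mapsto(\lambda y.\,ye)(B)$$
generate the strings $a^{2^n}$.

These are the IO grammars of [14]. Context-free grammars, parallel multiple context-free grammars and IO macro grammars, all with erasing rules allowed, are special cases. By $\mathcal G(k,r,\mathcal T)$ we denote the class of λ-grammars with at most $k$ rules, all of rank at most $r$, whose nonterminals have types in $\mathcal T$. The value $\infty$ means that no bound is imposed. The size of the terms $t$ is never bounded.

Replacing the term in each rule by a new unknown gives the *skeleton* of $G$. The removed terms form a lexicon $\theta$. The skeleton generates from each $B$ a set $\mathcal M(B)$ of terms built from unknowns by application; these are the derivation trees. We call $\mathcal M(S)$ the *frame of the skeleton*. Clearly $L(G)=L(\mathcal M(S),\theta)$. If $k$, $r$ and $\mathcal T$ are finite, then $\mathcal G(k,r,\mathcal T)$ has finitely many skeletons, up to renaming and unused nonterminals.

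## 3. Learning grammars

A *text* for a nonempty language $L$ is a sequence $(s_n)_{n\in\omega}$ with range $L$. A class $\mathcal G$ of grammars is *learnable* if there is an algorithm with the following property: on the initial segments of any text for a language from $L(\mathcal G)$, its output stabilizes on a grammar from $\mathcal G$ for this language.

A class $\mathcal L$ of languages has *finite elasticity* if there are no infinite sequences of expressions $s_i$ and languages $L_i\in\mathcal L$ such that $s_i\notin L_i$ and $s_0,\ldots,s_i\in L_{i+1}$ for all $i$. We use two known facts, both discussed in [5, section 3].

(F1) If $\mathcal G$ is recursively enumerable, the relation $u\in L(G)$ is decidable for $G\in\mathcal G$, and $L(\mathcal G)$ has finite elasticity, then $\mathcal G$ is learnable [22, 12].

(F2) If $L(\mathcal G)$ contains an infinite, strictly ascending chain together with its union, then $\mathcal G$ is not learnable [11].

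Following [5], the *lower* and the *upper approximation* determined by a finite set $D\subseteq E$ are
$$\mathrm{LA}^{\mathcal L}(D)=\bigcap\{L\in\mathcal L:D\subseteq L\},\qquad \mathrm{UA}^{\mathcal L}(D)=\bigcup\{L\in\mathcal L:D\subseteq L\}.$$

Consider a finite set of *attributes*, each with a possibly infinite set of values. A *descriptor* is a pair of an attribute and one of its values. A *description* is a set of descriptors which gives at most one value to each attribute; we also treat it as a partial function. A *finitary system* $\mathcal D$ assigns a language $L(\delta)\subseteq E$ to each description $\delta$, and a finite set $K(u)$ of descriptors to each $u\in E$, in such a way that:

(S1) if $\delta\subseteq\delta'$ then $L(\delta)\subseteq L(\delta')$,

(S2) if $u\in L(\delta)$ then $u\in L(\delta\cap K(u))$.

The system is *effective* if $K$ is computable and the relation $u\in L(\delta)$ is decidable. We write $\mathrm{LA}^{\mathcal D}$ and $\mathrm{UA}^{\mathcal D}$ for the approximations with respect to the class of all languages $L(\delta)$. By $\mathrm{OUT}(D)$ we denote the set of inclusion-minimal descriptions $\delta$ such that $D\subseteq L(\delta)$.

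The next lemma combines an argument of Shinohara [19] with the form of the approximations found in [5, Theorem 5.1].

**Lemma 3.1.** Let $\mathcal D$ be a finitary system.

(i) For finite $D$, the set $\mathrm{OUT}(D)$ is finite, and it is computable from $D$ if $\mathcal D$ is effective. Moreover,
$$\mathrm{LA}^{\mathcal D}(D)=\bigcap\{L(\delta):\delta\in \mathrm{OUT}(D)\},\qquad \mathrm{UA}^{\mathcal D}(D)=\{u:\mathrm{OUT}(D\cup\{u\})\ne\emptyset\}.$$

(ii) The class of all languages $L(\delta)$ has finite elasticity.

(iii) Let $(s_n)$ be a text for $L(\delta)$, and let $D_n=\{s_i:i<n\}$. For all sufficiently large $n$, the set $\mathrm{OUT}(D_n)$ is the same, and $\mathrm{LA}^{\mathcal D}(D_n)=L(\delta)$.

**Proof:**
By (S1) and (S2), each member of $\mathrm{OUT}(D)$ is contained in the finite set $\bigcup_{u\in D}K(u)$. Every $\delta$ with $D\subseteq L(\delta)$ contains a member of $\mathrm{OUT}(D)$. This yields (i).

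Let $n_i(D)$ be the number of $i$-element members of $\mathrm{OUT}(D)$, where $i$ runs from $0$ to the number of attributes. Assume $D\subseteq D'$ and $\mathrm{OUT}(D)\ne\mathrm{OUT}(D')$. Take the least $i$ such that these two sets differ in their $i$-element members. An $i$-element $\delta'\in\mathrm{OUT}(D')$ contains some $\delta''\in\mathrm{OUT}(D)$. If the inclusion were strict, then $\delta''\in\mathrm{OUT}(D')$ by the choice of $i$, contrary to the minimality of $\delta'$. So $\delta'\in\mathrm{OUT}(D)$, and hence $n_i(D')<n_i(D)$. The tuple $(n_0,n_1,\ldots)$ therefore decreases lexicographically. Consequently, $\mathrm{OUT}$ is eventually constant on every ascending sequence of finite sets.

Suppose that sequences $s_i$ and $L(\delta_i)$ violate finite elasticity, and put $D_i=\{s_j:j<i\}$. Then $\delta_i$ contains a member of $\mathrm{OUT}(D_i)$. The language of this member omits $s_i$, so the member is not in $\mathrm{OUT}(D_{i+1})$. Thus $\mathrm{OUT}$ changes at every step, which is impossible. This proves (ii).

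For (iii), each member of the final value of $\mathrm{OUT}(D_n)$ generates all the $s_i$, and some member is contained in $\delta$. So the intersection of their languages is $L(\delta)$. □

## 4. Descriptions of terms

We construct a finitary system for an arbitrary frame. First we reduce all constants to a standard form. Then we single out the *proper* terms, which cannot lose weight under reduction. Finally we represent each term by a *shape*, taken from a finite set, and a bounded tuple of proper terms.

We use new constants $\mathsf p:o\to o\to o$ and $\mathsf l:(o\to o)\to o$, and a new constant $\hat c:o$ for each $c\in C$. For $s,t,x$ of type $o$, we write
$$\langle s,t\rangle\ \text{ for }\ \mathsf p\,s\,t,\qquad\qquad \nu x.t\ \text{ for }\ \mathsf l(\lambda x.\langle x,t\rangle).$$
*Coded terms* are built from variables and the constants $\hat c$ by application, abstraction and these two operations. Each coded term is built in exactly one way.

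As in normalization by evaluation [3], we define a term ${\uparrow_A}s$ of type $A$, for $s:o$, and a term ${\downarrow_A}t$ of type $o$, for $t:A$. With $x,y$ fresh, we put
$${\uparrow_o}s\equiv s,\qquad {\uparrow_{A\to B}}s\equiv\lambda y.{\uparrow_B}\langle s,{\downarrow_A}y\rangle,$$
$${\downarrow_o}t\equiv t,\qquad {\downarrow_{A\to B}}t\equiv\nu x.{\downarrow_B}(t({\uparrow_A}x)).$$
For a term $t$ over $C$, let $t^*$ be the coded term obtained by replacing each constant $c:A$ with ${\uparrow_A}\hat c$. All three operations respect convertibility and commute with substitution.

To each variable $y$ we attach a new variable $\hat y:o$. The *code* of a long normal form is defined by
$$\ulcorner h\,u_1\ldots u_n\urcorner\equiv\langle\ldots\langle\hat h,\ulcorner u_1\urcorner\rangle,\ldots,\ulcorner u_n\urcorner\rangle,\qquad \ulcorner\lambda y.u\urcorner\equiv\nu\hat y.\ulcorner u\urcorner .$$

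**Lemma 4.1.** For $u\in E$, the βη-normal form of $u^*$ is $\ulcorner u\urcorner$. Distinct elements of $E$ have distinct codes.

**Proof:**
For a long normal form $u:A$, possibly open, let $u^+$ result from $u^*$ by replacing each free variable $y$ with ${\uparrow}\hat y$. We show ${\downarrow_A}u^+=\ulcorner u\urcorner$ by induction on $u$. If $u\equiv\lambda y.v$, then
$${\downarrow}u^+\equiv\nu\hat y.{\downarrow}(u^+({\uparrow}\hat y))=\nu\hat y.{\downarrow}v^+ .$$
If $u\equiv h\,u_1\ldots u_n$, then $A$ is $o$ and
$$u^+\equiv({\uparrow}\hat h)u_1^+\ldots u_n^+=\langle\ldots\langle\hat h,{\downarrow}u_1^+\rangle,\ldots,{\downarrow}u_n^+\rangle .$$
In both cases the induction hypothesis applies.

Codes contain no β-redex and no η-redex. An element of $E$ can be read off its code from the root down, since the type of each head determines the types of the variables bound in its arguments. □

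A *leaf* of a term is an occurrence of a constant or a variable, not counting binders. The *weight* $W(t)$ is the number of leaves of $t$ minus the number of its abstractions. A term is *relevant* if each of its abstractions binds at least one leaf. In a relevant term we can cancel each abstraction against one of the leaves it binds, and exactly $W(t)$ leaves remain. So $W(t)\ge0$, and a relevant term of weight $0$ has neither constants nor free variables.

A term is *proper* if it is relevant and all its subterms have positive weight. For example, $\lambda yx.\,y(yx)$ is proper, while no term containing $\lambda x.x$ is proper.

**Lemma 4.2.**

(i) An application of a proper term to a proper term is proper.

(ii) Let $t$ be proper, and let $\delta$ substitute proper terms for variables. Then $t\delta$ is proper, $W(t\delta)\ge W(t)$, and $W(t\delta)\ge W(x\delta)$ for each $x$ free in $t$.

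(iii) If $t$ is proper and β-reduces to $t'$, then $t'$ is proper, $W(t')\ge W(t)$, and $t'$ has the same constants and free variables as $t$.

(iv) If $t$ is proper, $u\in E$ and $t=\ulcorner u\urcorner$, then $W(t)\le W(\ulcorner u\urcorner)$, and all constants of $t$ occur in $\ulcorner u\urcorner$.

**Proof:**
Part (i) is clear. If $x$ has $n_x$ free occurrences in $t$, then
$$W(t\delta)=W(t)+\sum_x n_x\,(W(x\delta)-1).$$
The same formula applies to the subterms of $t$. Every subterm of $t\delta$ is an instance of a subterm of $t$ or a subterm of some $x\delta$. Since substitution preserves relevance, (ii) follows.

For (iii), consider one step, contracting $(\lambda x.r)s$, where $x$ occurs $n\ge1$ times in $r$. By (ii), the contractum is proper. It has the same constants and free variables as the redex, so the abstractions above it still bind leaves. Its weight exceeds that of the redex by $(n-1)(W(s)-1)\ge0$. Hence no subterm containing the redex loses weight.

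For (iv), reduce $t$ to its β-normal form and then to $\ulcorner u\urcorner$ by η-steps. An η-step changes neither the weight nor the constants. □

**Lemma 4.3.** Let $B$ be a type, $Z$ a finite set of constants and variables, and $n\in\omega$. There are only finitely many relevant β-normal terms of type $B$ and weight at most $n$ whose constants and free variables lie in $Z$. They can be listed effectively.

**Proof:**
Let $\|A\|$ be the number of occurrences of $o$ in $A$. Let $q$ be the maximum of $\|A\|$ over $B$ and the types of the members of $Z$. By the subformula property, the bound variables of a term $t$ as in the lemma also have types $A$ with $\|A\|\le q$.

Define $Q(t)$ like $W(t)$, but count each leaf of type $A$ as $\|A\|$ and each abstraction over a variable of type $A$ as $-\|A\|$. Cancelling as above, we get $Q(t)\le qW(t)$.

Let $\ell(s)$ be the number of leaves of $s$. We claim that every β-normal $s:A$ satisfies
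$$Q(s)\ge2\ell(s)-\|A\|,$$
and that, if $s$ is not an abstraction,
$$Q(s)\ge2\ell(s)+\|A\|-2.$$
The second inequality implies the first. We use induction on $s$. For a leaf, the second inequality is an equality. If $s\equiv s_1s_2$ with $s_1:A'\to A$, then $s_1$ is not an abstraction, and
$$Q(s)\ge\big(2\ell(s_1)+\|A'\|+\|A\|-2\big)+\big(2\ell(s_2)-\|A'\|\big)=2\ell(s)+\|A\|-2 .$$
For an abstraction, the first inequality follows from that for its body.

So $2\ell(t)\le q(n+1)$. The term $t$ has at most $\ell(t)$ abstractions, and its variables have types from a finite set. □

For each type $A$ we now define a finite set $\mathrm{Sh}(A)$ of *shapes*. Each shape $a$ has a finite, linearly ordered set $J(a)$ of *slots*, and each slot has a type. The type $o$ has one shape, with one slot, of type $o$. A shape $\varphi$ of $A\to B$ consists of the following data.

(Sh1) For each $a\in\mathrm{Sh}(A)$, a shape $\varphi(a)\in\mathrm{Sh}(B)$.

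(Sh2) For each $a$ and each $j\in J(\varphi(a))$, a set $P(a,j)=\{i_1<\cdots<i_n\}\subseteq J(a)$. We put $T(a,j)=T_1\to\cdots\to T_n\to T$, where $T_1,\ldots,T_n,T$ are the types of the slots $i_1,\ldots,i_n,j$.

(Sh3) For each such pair $(a,j)$, a *mark*. This is either the symbol $\bullet$, or a relevant β-normal term $\lambda x_1\ldots x_n.r$ of type $T(a,j)$ and weight $0$, with $r$ proper.

The slots of $\varphi$ are the pairs $(a,j)$ marked $\bullet$, in some fixed order. The slot $(a,j)$ has type $T(a,j)$. By Lemma 4.3 with $Z=\emptyset$, each set $\mathrm{Sh}(A)$ is finite and computable.

A *record* of type $A$ is a pair $(a,(v_j)_{j\in J(a)})$, where $a\in\mathrm{Sh}(A)$ and $v_j$ is a term of the type of $j$. The terms $v_j$ are its *contents*. A record is *proper* if all its contents are proper and β-normal. A record of type $o$ is identified with its only content. Substitutions act on the contents and leave the shape unchanged.

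Let $V=(\varphi,\bar v)$ and $U=(a,\bar w)$ be records of types $A\to B$ and $A$. We define $V\cdot U=(\varphi(a),\bar z)$, where $z_j$ is the β-normal form of
$$h\,w_{i_1}\ldots w_{i_n},\qquad\text{for }P(a,j)=\{i_1<\cdots<i_n\}.$$
Here $h$ is the content $v_{(a,j)}$ if $(a,j)$ is marked $\bullet$, and $h$ is the mark otherwise. The contents appearing in this expression are said to be *used* for $z_j$.

**Lemma 4.4.** If $V$ and $U$ are proper, then so is $V\cdot U$. The weight of $z_j$ is at least the weight of each content used for it. The free variables of $z_j$ are exactly those of the contents used for it.

**Proof:**
If $h$ is a content, apply Lemma 4.2(i) and (iii). If $h$ is a mark $\lambda x_1\ldots x_n.r$, then the displayed term reduces to $r[w_{i_1}/x_1,\ldots,w_{i_n}/x_n]$. The term $r$ is proper, and its free variables are exactly $x_1,\ldots,x_n$. Apply Lemma 4.2(ii) and (iii). □

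For each variable $x:A$, each $a\in\mathrm{Sh}(A)$ and each $j\in J(a)$, we fix a new *slot variable* $x_{a,j}$ of the type of $j$. Let $t$ be a coded term, and let $\rho$ assign shapes to its free variables. We define a record $[\![t]\!]_\rho$ of the type of $t$.

(T1) $[\![x]\!]_\rho=(a,(x_{a,j})_{j\in J(a)})$ for $a=\rho(x)$, and $[\![\hat c]\!]_\rho=\hat c$.

(T2) $[\![\langle s,t\rangle]\!]_\rho=\langle[\![s]\!]_\rho,[\![t]\!]_\rho\rangle$ and $[\![\nu x.t]\!]_\rho=\nu x'.[\![t]\!]_\rho$. In the latter clause $x$ receives the only shape of $o$, and $x'$ is its only slot variable.

(T3) $[\![st]\!]_\rho=[\![s]\!]_\rho\cdot[\![t]\!]_\rho$.

(T4) $[\![\lambda x.t]\!]_\rho=(\varphi,\bar v)$ is obtained as follows. For each shape $a$ of the type of $x$, let $[\![t]\!]_{\rho[x:=a]}=(b,\bar r)$, and put $\varphi(a)=b$. For $j\in J(b)$, let $P(a,j)=\{i_1<\cdots<i_n\}$ consist of those $i$ for which $x_{a,i}$ is free in $r_j$. Put
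$$h_{a,j}\equiv\lambda x_{a,i_1}\ldots x_{a,i_n}.\,r_j .$$
If $W(h_{a,j})=0$, then $h_{a,j}$ is the mark of $(a,j)$. Otherwise the mark is $\bullet$, and $v_{(a,j)}\equiv h_{a,j}$.

By simultaneous induction, $[\![t]\!]_\rho$ is well defined and proper, and its free variables are among the $y_{\rho(y),j}$ with $y$ free in $t$. For (T3) this is Lemma 4.4. In (T2), the term $\lambda x'.\langle x',r\rangle$ is relevant and has weight $W(r)+1$. In (T4), the term $h_{a,j}$ is relevant and β-normal, and $r_j$ is proper. So $h_{a,j}$ is an admissible mark if its weight is $0$, and it is proper otherwise.

Let us consider an example. The type $o\to o$ has three shapes:

1. the shape of constant functions, with one slot of type $o$,
2. the shape of the identity, with no slot,
3. the shape of the remaining functions, with one slot of type $o\to o$.

All Church numerals $\lambda yx.\,y^nx$ with $n\ge2$ receive the same shape. Their action on arguments of the first two kinds is recorded in that shape. There is one slot, which contains the numeral itself and is used only for arguments of the third kind. So the equation $X(\lambda x.x)e=e$ does not involve this slot, whereas $Xfe=f(f(fe))$ does, and bounds the weight of its content.

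To prove the translation correct, we define a relation $t\lhd V$ between terms, possibly open, and records of the same type. At type $o$ it means $t=V$. At type $A\to B$ it means that $ts\lhd V\cdot U$ whenever $s\lhd U$. By induction on types, the relation is unaffected if $t$ or the contents of $V$ are replaced by convertible terms.

**Lemma 4.5.** Let $t$ be a coded term. Let $\gamma,\delta$ be substitutions such that $y\gamma\lhd[\![y]\!]_\rho\delta$ for each $y$ free in $t$. Then $t\gamma\lhd[\![t]\!]_\rho\delta$.

**Proof:**
We use induction on $t$. The cases of variables, constants and pairs are immediate. For applications, note that $(V\cdot U)\delta$ and $V\delta\cdot U\delta$ have the same shape and convertible contents.

For $\nu x.t$, extend $\gamma$ by $x\mapsto z$ and $\delta$ by $x'\mapsto z$, with $z$ fresh. The induction hypothesis gives an equality at type $o$, and we apply $\nu z$ to both sides.

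For $\lambda x.t$, assume $s\lhd(a,\bar w)$. Extend $\gamma$ to $\gamma'$ by $x\mapsto s$, and extend $\delta$ to $\delta'$ by $x_{a,i}\mapsto w_i$. In the notation of (T4), the induction hypothesis gives $t\gamma'\lhd(b,\bar r\delta')$. We have
$$t\gamma'=((\lambda x.t)\gamma)\,s,\qquad r_j\delta'=(h_{a,j}\delta)\,w_{i_1}\ldots w_{i_n}.$$
If $h_{a,j}$ is a mark, then it is closed, so $h_{a,j}\delta\equiv h_{a,j}$. Hence $(b,\bar r\delta')$ is $([\![\lambda x.t]\!]_\rho\delta)\cdot(a,\bar w)$, up to conversion of contents, as required. □

Now fix unknowns $X_1,\ldots,X_m$. We introduce the following attributes, which are finite in number.

- The attribute $\mathrm{sh}$. Its values are the finitely many assignments $\rho$ of shapes to the unknowns.
- The slot variables of the unknowns. The values of such a variable are the closed, proper, β-normal terms of its type.

A lexicon $\theta$ determines a description $\delta_\theta$. If $[\![(X_i\theta)^*]\!]=(a_i,\bar v_i)$, then $\delta_\theta(\mathrm{sh})$ sends $X_i$ to $a_i$, and $\delta_\theta$ gives the value $v_{i,j}$ to $(X_i)_{a_i,j}$.

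For a schema $M$ we write $M_\rho$ for the proper term $[\![M^*]\!]_\rho$. Suppose that $\delta(\mathrm{sh})=\rho$ and that $\delta$ gives values to all free variables of $M_\rho$. Then we put $M[\delta]\equiv M_\rho\delta$. Otherwise $M[\delta]$ is undefined.

For $u\in E$, let $K(u)$ consist of all descriptors of $\mathrm{sh}$, together with all descriptors $(x,v)$ of slot variables such that $W(v)\le W(\ulcorner u\urcorner)$ and the constants of $v$ occur in $\ulcorner u\urcorner$. By Lemma 4.3, $K(u)$ is finite and computable. It does not depend on any schema.

**Proposition 4.1.** Let $M$ be a schema.

(i) For every lexicon $\theta$, the term $M[\delta_\theta]$ is defined and $M[\delta_\theta]=\ulcorner M\theta\urcorner$.

(ii) If $\delta(\mathrm{sh})=\rho$ and $M[\delta]=\ulcorner u\urcorner$, then $(x,\delta(x))\in K(u)$ for each $x$ free in $M_\rho$.

**Proof:**
For (i), let $\rho=\delta_\theta(\mathrm{sh})$. Lemma 4.5, applied to the closed terms $(X_i\theta)^*$, gives $(X_i\theta)^*\lhd[\![X_i]\!]_\rho\delta_\theta$. Applied to $M^*$, it then gives $(M\theta)^*=M_\rho\delta_\theta$. Now use Lemma 4.1.

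For (ii), the term $M_\rho\delta$ is proper and has weight at least $W(\delta(x))$, by Lemma 4.2(ii). It contains all constants of $\delta(x)$. Now use Lemma 4.2(iv). □

## 5. Main results

We begin with an algorithmic lemma. Membership in the language of a λ-grammar is known to be decidable [14], but we need the same for descriptions.

**Lemma 5.1.** Let $\mathcal M$ be the frame of a given skeleton.

(i) Given $\delta$ and $u$, one can decide whether $M[\delta]=\ulcorner u\urcorner$ for some $M\in\mathcal M$. In particular, the relation $u\in L(G)$ is decidable for λ-grammars $G$.

(ii) Given $\rho$ and a slot variable $x$, one can decide whether $x$ is free in $M_\rho$ for some $M\in\mathcal M$, and find such an $M$ if there is one.

**Proof:**
Derivation trees contain no constants, and
$$[\![X_iM_1\ldots M_p]\!]_\rho=(\cdots([\![X_i]\!]_\rho\cdot[\![M_1]\!]_\rho)\cdots)\cdot[\![M_p]\!]_\rho .$$

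For (i), we may assume that $\rho=\delta(\mathrm{sh})$ is defined. Put $n=W(\ulcorner u\urcorner)$. We *truncate* a proper record by replacing each content of weight greater than $n$ with a symbol $\infty$. The truncation of $V\cdot U$ is computable from those of $V$ and $U$. Indeed, by Lemma 4.4, $z_j$ becomes $\infty$ if some content used for it does, and otherwise $z_j$ can be calculated.

The contents which occur here have no constants, and their free variables are slot variables of the unknowns. By Lemma 4.3, there are finitely many truncations of each type. So the sets of truncations of $[\![M]\!]_\rho$, for $M\in\mathcal M(B)$, can be computed for all $B$ by applying the rules until nothing new appears.

If $M[\delta]=\ulcorner u\urcorner$, then $W(M_\rho)\le n$ by Lemma 4.2. Hence it suffices to test the finitely many terms obtained for $S$. The statement about grammars follows by taking $\delta=\delta_\theta$.

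For (ii), proceed in the same way, replacing each content by its set of free variables and keeping one derivation tree for each result. This is again justified by Lemma 4.4. □

**Theorem 5.1.** For any unknowns $X_1,\ldots,X_m$ there is a number $d$, computable from their types, with the following property. Every frame $\mathcal M$ has a subset $\mathcal M_0$ of at most $d$ schemata such that, for every lexicon $\theta$, the terms $M\theta$ with $M\in\mathcal M_0$ effectively determine a finite list of descriptions, one of which satisfies
$$M[\delta]=\ulcorner M\theta\urcorner\quad\text{for all }M\in\mathcal M .$$
In particular, the lexicons with prescribed values on $\mathcal M_0$ induce only finitely many functions $M\mapsto M\theta$ on $\mathcal M$. If $\mathcal M$ is the frame of a skeleton, then $\mathcal M_0$ is computable from the skeleton.

**Proof:**
Let $d$ be the number of pairs $(\rho,x)$, where $\rho$ is a value of $\mathrm{sh}$ and $x$ is a slot variable of an unknown. Call such a pair *active* if $x$ is free in $M_\rho$ for some $M\in\mathcal M$. For each active pair, put one such $M$ into $\mathcal M_0$. For skeletons this choice is effective, by Lemma 5.1(ii).

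The list consists of all descriptions whose descriptors concern $\mathrm{sh}$ or belong to some $K(M\theta)$ with $M\in\mathcal M_0$. Let $\rho=\delta_\theta(\mathrm{sh})$. Let $\delta$ be the restriction of $\delta_\theta$ to $\mathrm{sh}$ and to those $x$ for which $(\rho,x)$ is active. By Proposition 4.1, $\delta$ is on the list, and $M[\delta]\equiv M[\delta_\theta]=\ulcorner M\theta\urcorner$ for all $M\in\mathcal M$. By Lemma 4.1, $\delta$ determines the function $M\mapsto M\theta$. □

For a skeleton, $M\mapsto M\theta$ is a higher-order tree transduction. So finitely many inputs, chosen in advance, give the learner a finite list of programs which is certain to contain a correct one.

**Theorem 5.2.** Every system of matching equations in finitely many simply typed unknowns is equivalent to a finite subsystem.

**Proof:**
We may assume that all equations have type $o$. Otherwise add a constant $c_A:A\to o$ for each type $A$, and replace an equation $M=u$ of type $A$ by $c_AM=c_Au$. An equivalence over the larger set of constants remains valid for lexicons over $C$.

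Apply Theorem 5.1 to the set $\mathcal M$ of all left-hand sides. Choose one equation for each member of $\mathcal M_0$. The solutions of the chosen equations induce finitely many functions on $\mathcal M$. For each of these functions which violates some equation of the system, add one such equation. Every solution of the resulting finite subsystem solves the whole system. □

The condition $u\in L(\mathcal M,\theta)$ is a disjunction of matching equations, possibly an infinite one. Since $K(u)$ does not depend on the schema, we can treat such conditions as well.

**Theorem 5.3.** Let $\mathcal M_1,\ldots,\mathcal M_n$ be frames, each in finitely many unknowns, and let $\mathcal L$ be the class of all languages $L(\mathcal M_i,\theta)$. Then $\mathcal L$ has finite elasticity. There is a finitary system $\mathcal D$ such that, for all $L\in\mathcal L$ and all finite $D\subseteq L$,
$$\mathrm{LA}^{\mathcal D}(D)\subseteq\mathrm{LA}^{\mathcal L}(D)\subseteq L\subseteq\mathrm{UA}^{\mathcal L}(D)\subseteq\mathrm{UA}^{\mathcal D}(D).$$
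On every text for $L$, the first two inclusions are equalities from some point on.

If the frames are frames of skeletons, then $\mathcal D$ is effective, so membership in $\mathrm{LA}^{\mathcal D}(D)$ and in $\mathrm{UA}^{\mathcal D}(D)$ is decidable, uniformly in $D$. This applies to the languages of $\mathcal G(k,r,\mathcal T)$ whenever $k$, $r$ and $\mathcal T$ are finite.

**Proof:**
For one frame $\mathcal M$, take the attributes and the sets $K(u)$ of section 4, and put
$$L(\delta)=\{u\in E: M[\delta]=\ulcorner u\urcorner\text{ for some }M\in\mathcal M\}.$$
(S1) is clear, and (S2) follows from Proposition 4.1(ii). By Proposition 4.1(i) and Lemma 4.1, $L(\delta_\theta)=L(\mathcal M,\theta)$.

For several frames, take disjoint sets of attributes and one more attribute, whose value $i\le n$ selects the frame. Let $K(u)$ be the union of the sets for the single frames, together with the $n$ new descriptors. Put $L(\delta)=\emptyset$ if no frame is selected.

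Every language of $\mathcal L$ is now of the form $L(\delta)$, which gives the inclusions. The rest follows from Lemmas 3.1 and 5.1(i). □

In the terminology of [5], $\mathrm{OUT}$ is an approximate learning function which learns the class of descriptions. Some descriptions come from no lexicon, and we do not try to recognize those which do. For this reason the computed approximations are those of $\mathcal D$. We make no claim that the approximations with respect to $\mathcal L$ are computable at every stage.

We now determine which bounds are necessary.

**Theorem 5.4.** Let $C$ be finite and contain constants $e:o$ and $f:o\to o$. Let $3\le k\le\infty$ and $1\le r\le\infty$, and let $\mathcal T$ be a set of types with $o\in\mathcal T$. For $\mathcal G=\mathcal G(k,r,\mathcal T)$, the following conditions are equivalent:

(a) $\mathcal G$ is learnable,

(b) $L(\mathcal G)$ has finite elasticity,

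(c) on every text for a language $L\in L(\mathcal G)$, the lower approximations with respect to $L(\mathcal G)$ eventually equal $L$,

(d) $k$ and $\mathcal T$ are finite, and either $r$ is finite or $\mathcal T=\{o\}$.

**Proof:**
Assume (d). If $r$ is finite, then (b) and (c) hold by Theorem 5.3.

Let $\mathcal T=\{o\}$. From a grammar, delete the rules which mention a nonterminal with empty language, and then delete the unused arguments of the remaining rules. The language is unchanged. Each rule now has a term $\lambda x_1\ldots x_p.t$, where $t$ is a long normal form of type $o$ containing every $x_i$. The nonterminals can be taken from a fixed set of size $k+1$. Use $k$ attributes whose values are such rules, and let $L(\delta)$ be the language generated by the rules in $\delta$.

Suppose that a rule is used in a derivation of $u$. Then its term $t$ results from a subterm of $u$ by replacing some disjoint subterms with variables. There are finitely many such rules, and we let $K(u)$ consist of their descriptors. We obtain a finitary system, so Lemma 3.1 gives (b) and (c).

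In both cases (a) follows from (F1) and Lemma 5.1(i).

Now assume that (d) fails. Put $F_n=\{f^ie:i\le n\}$ and $F=\bigcup_nF_n$. The rules $S\mapsto e$ and $S\mapsto f(S)$ generate $F$. We show that $F_n\in L(\mathcal G)$ for all $n\ge1$. This refutes (a) by (F2), and it clearly refutes (b). It also refutes (c), since each finite subset of $F$ lies in some $F_n$.

If $k=\infty$, then $F_n$ is generated by $n+1$ rules of rank $0$.

For the other cases, write $A\le A'$ if there are closed terms $\mathit{in}:A\to A'$ and $\mathit{out}:A'\to A$ with $\mathit{out}(\mathit{in}\,x)=x$. Write $\neg A$ for $A\to o$. The relation $\le$ is a preorder with the following properties.

(R1) If $A\le A'$ and $B\le B'$, then $(A\to B)\le(A'\to B')$. One composes with the given terms on both sides.

(R2) If $A$ results from $A'=A_1\to\cdots\to A_q\to o$ by deleting some of the $A_i$, then $A\le A'$. Here $\mathit{in}$ ignores the additional arguments, and $\mathit{out}$ supplies terms $\lambda\bar x.e$ for them. In particular, $o\le A'$.

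(R3) $A\le\neg\neg A$. Take $\mathit{in}\equiv\lambda xh.\,hx$ and $\mathit{out}\equiv\lambda y\bar z.\,y(\lambda x.\,x\bar z)$.

Let $r=\infty$, and let $\mathcal T$ contain a type $A\neq o$. By (R1) and (R2), $(o\to o)\le A$. For a nonterminal $B$ of type $A$, the following rules generate $F_n$:
$$B\mapsto\mathit{in}(\lambda x.x),\qquad B\mapsto\mathit{in}\,f,\qquad S\mapsto\big(\lambda x_1\ldots x_n.\,\mathit{out}\,x_1(\ldots(\mathit{out}\,x_n\,e)\ldots)\big)(B,\ldots,B).$$

Finally, let $\mathcal T$ be infinite. Say that $A$ *counts to* $n$ if there are closed terms $z:A$, $s:A\to A$ and $g:A\to o$ such that
$$g(s^iz)=f^{\min(i,n)}e\quad\text{for all }i.$$
In this case the rules $B\mapsto z$, $B\mapsto s(B)$, $S\mapsto g(B)$ generate $F_n$. If $A$ counts to $n$ and $A\le A'$, then $A'$ counts to $n$, by means of $\mathit{in}\,z$, $\mathit{in}\circ s\circ\mathit{out}$ and $g\circ\mathit{out}$.

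Regard $A_1\to\cdots\to A_q\to o$ as a tree with immediate subtrees $A_1,\ldots,A_q$. If $A'$ occurs at depth $j$ in $A$, then $\neg^jA'\le A$, by (R1) and (R2). Since $\mathcal T$ is infinite, some $A\in\mathcal T$ has a node at depth $2n$ or a node with more than $n$ children.

In the first case $\neg^{2n}o\le A$. In the second case $\neg^jU\le A$ for some $j$, where $U$ is the type $o\to\cdots\to o\to o$ with $n+1$ arguments. Then, by (R3), $U\le A$ or $\neg U\le A$. It remains to show that $U$, $\neg U$ and $\neg^{2n}o$ count to $n$.

For $U$, let $\pi_0,\ldots,\pi_n$ be the projections, and put
$$z\equiv\pi_0,\qquad s\equiv\lambda yx_0\ldots x_n.\,y\,x_1\ldots x_n\,x_n,\qquad g\equiv\lambda y.\,y\,e\,(fe)\ldots(f^ne).$$
Then $s^iz=\pi_{\min(i,n)}$.

For $\neg U$, put
$$z\equiv\lambda h.\,h\,e\ldots e,\qquad s\equiv\lambda yh.\,y\big(\lambda x_0\ldots x_n.\,h\,e\,(fx_0)\ldots(fx_{n-1})\big),\qquad g\equiv\lambda y.\,y\pi_n .$$
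Then $s^iz=\lambda h.\,h\,t_0\ldots t_n$, where $t_j\equiv f^{\min(i,j)}e$.

For $H_n=\neg^{2n}o$, define $N_n^i:H_n$, $g_n:H_n\to o$ and $b_n:H_{n+1}\to H_n$ by
$$N_0^i\equiv e,\qquad N_{n+1}^0\equiv\lambda h.e,\qquad N_{n+1}^{i+1}\equiv\lambda h.\,f(hN_n^i),$$
$$g_0\equiv\lambda x.x,\quad g_{n+1}\equiv\lambda y.\,yg_n,\qquad b_0\equiv\lambda y.e,\quad b_{n+1}\equiv\lambda yh.\,y(\lambda x.\,h(b_nx)).$$
Induction on $n$ gives $g_nN_n^i=f^{\min(i,n)}e$ and $b_nN_{n+1}^i=N_n^i$. For $n\ge1$, the term $s\equiv\lambda yh.\,f(h(b_{n-1}y))$ therefore satisfies $sN_n^i=N_n^{i+1}$. Take $z\equiv N_n^0$ and $g\equiv g_n$. □

The example for $r=\infty$ is essentially the context-free grammar $S\mapsto B^n$, $B\mapsto\epsilon$, $B\mapsto a$. So the statement in [5, section 5] on context-free grammars with at most $k$ rules should be read for $\epsilon$-free grammars. By Theorem 5.3, a bound on ranks can take the place of this assumption.

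The inside-out mode of evaluation is also essential. In the outside-in mode, the macro grammar $S\mapsto B'(B)$, $B'(x)\mapsto x^n$, $B\mapsto\epsilon$, $B\mapsto a$ generates $\{a^i:i\le n\}$, although its ranks and types do not depend on $n$.

The last proposition marks the limits of Theorem 5.2. The zero test in (iii) follows an idea of Boiret, Piórkowski and Schmude [4].

**Proposition 5.1.** Let $C$ contain $e:o$ and $f:o\to o$.

(i) Theorem 5.2 fails if unknowns may occur on both sides of equations.

(ii) The size of the subsystem in Theorem 5.2 cannot be bounded in terms of the types of the unknowns.

(iii) There is a recursive frame $\mathcal M$ in one unknown such that no algorithm, given $\theta$, finds a finite subsystem equivalent to $\{M=M\theta:M\in\mathcal M\}$.

**Proof:**
Let $N=(o\to o)\to o\to o$, and let $\underline i:N$ be the Church numerals. Addition and multiplication are definable on them, and hence so is every polynomial with natural coefficients [2].

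(i) Take $X,Y:N\to N$ and the equations $X\underline i=Y\underline i$ for $i\in\omega$. Write $\prod_{i\le n}(x-i)$ as $P-Q$, where $P$ and $Q$ have natural coefficients. Then $P,Q$ satisfy the equations with $i\le n$ and no others.

(ii) Take the equations $X\underline i=\underline{P(i)}$ for $1\le i\le n$, where $P$ has degree $n$ and all its coefficients are sufficiently large. For each $j$, the polynomial $P+\prod_{i\ne j}(x-i)$ has natural coefficients and satisfies all the equations except the $j$-th.

(iii) There is a number $q$ such that it is undecidable whether an integer polynomial $H$ in $q$ variables has a zero in $\omega^q$ [15]. Let
$$\sigma=(o\to o\to o\to o)\to N\to N\to N .$$
A triple of terms $t_1,t_2,t_3$ of type $N\to N\to N$ is represented in $\sigma$ by $\lambda h\bar x.\,h(t_1\bar x)(t_2\bar x)(t_3\bar x)$. Its components are recovered by applying it to projections. Let $\mathcal M$ consist of all schemata $X\,n_1\ldots n_q$, where the $n_i$ are Church numerals of type $(\sigma\to\sigma)\to\sigma\to\sigma$. These numerals can iterate any definable operation on triples. In particular, they can be converted to numerals of type $N$.

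Given $H$, compute $m_0\ge1$ such that $H(\bar n)^2\le m_02^{n_1+\cdots+n_q}$ for all $\bar n$. Write $H^2=P-Q$, where $P$ and $Q$ have natural coefficients. Put
$$R_m(x,y)=\prod_{i=1}^m(x-y-i).$$
We represent $R_m$ by a triple $(R^+,R^-,m)$, where $R_m=R^+-R^-$, the polynomials $R^\pm$ have natural coefficients, and $m$ stands for a constant function. Since $R_{2m}(x,y)=R_m(x,y)R_m(x,y+m)$, a single closed term turns any representation of $R_m$ into one of $R_{2m}$. By iteration we obtain from $\bar n$ a representation with $m=m_02^{n_1+\cdots+n_q}$.

So we can construct two lexicons $\theta^+,\theta^-$ such that
$$(X\bar n)\theta^\pm=f^{R^\pm(P(\bar n),Q(\bar n))}e .$$
These two values agree exactly when $1\le H(\bar n)^2\le m$, that is, when $H(\bar n)\ne0$. Given a finite subsystem for $\theta^+$, we could test $\theta^-$ on it and so decide whether $H$ has a zero. □

The number of attributes in our construction grows very fast with the order of types, and we claim no efficiency for the algorithms. It would be interesting to find the least possible $d$ in Theorem 5.1. Another question is whether equations with unknowns on both sides have the compactness property when the unknowns are of third order, like the type $N$; the unknowns in Proposition 5.1(i) are one order higher.
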